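\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\st}[2]{\overset{\scriptscriptstyle(#1)}{#2}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hS}{\hat{\mathbf{S}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tup}{(r,R_k,\bD,\bP,\boldsymbol{\Delta})}
\DeclareMathOperator{\EX}{\mathbb{E}}

\begin{document}

\title{Secure Joint Source-Channel Coding of Multimodal\\
Semantic Sources Beyond Less Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the transmission of a finite-alphabet memoryless multimodal source over a discrete memoryless wiretap channel with a secret key. Each modality has a distortion and a per-letter perception constraint, and each subset of modalities has an equivocation constraint. For every source and channel, we determine the region achievable by separate source and channel coding, and we tighten the known outer bound for joint coding. We then give a single-letter condition on the channel that is necessary and sufficient for separation to be optimal for all sources and transmission rates. This extends the exact region from less noisy channels to more capable channels, to channels with one deterministic output, and to their products. For an arbitrary channel, we obtain the exact region when the observed modalities outside each protected subset are recovered losslessly. Without such conditions, the cost of separation is unbounded: for two uniform $q$-ary modalities and a suitable channel, separation gives at most two bits of equivocation, while the optimum is $\log q$. The region of joint coding for an arbitrary source-channel pair remains open.
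\end{abstract}

\section{Introduction}
A multimodal source, such as a video with its audio and sensor readings, has components that differ in how accurately they must be delivered and in how well they must be hidden. Semantic source models \cite{liu2021} describe such data by correlated random variables, only some of which are seen by the encoder. Perception constraints \cite{blau2019,chen2022} further restrict the distribution of the reconstructions. Over a wiretap channel, the basic questions are what secrecy each subset of modalities can have, and whether joint source-channel coding (JSCC) is needed to reach it.

For a single message, Csisz\'ar and K\"orner \cite{ck1978} found the rate-equivocation region of every wiretap channel. Ozel and Ulukus \cite{ozel2013} showed that this region needs no channel prefix when the channel is more capable. Yamamoto treated a hidden source component over a noiseless link \cite{yamamoto1983}, and proved a separation theorem for one source that is both observed and protected \cite{yamamoto1997}. Separation is known to fail in two related models, namely with side information at the receivers \cite{villard2014} and under list secrecy \cite{yu2017}. In the latter model it is optimal for degraded channels and for lossless transmission.

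The closest work is by Kozlov, Mirmohseni, and Tafazolli, who derived bounds for two source components \cite{kozlov2025} and then for the multimodal model studied here \cite{kozlov2026}. The bounds of \cite{kozlov2026} coincide for less noisy channels, and when one input law attains both the capacity and the secrecy capacity. The obstacle for other channels is the prefix noise of the wiretap code. In a separate scheme, this noise costs transmission rate. In a joint scheme, the unprotected part of the source can act as the noise and still carry information to the receiver.

In this paper, we measure this effect by a new single-letter function of the channel. We use it to prove an outer bound (Theorem~\ref{th:outer}) and to find the exact region of separate schemes (Theorem~\ref{th:inner}), both for all finite sources and channels. We show that, on every channel, each value of the function is approached by JSCC of a suitable source (Theorem~\ref{th:tight}). The main result is a necessary and sufficient condition on the channel for separation to be optimal for all sources and rates, together with the exact region under this condition (Theorem~\ref{th:exact}). When the condition fails, we obtain the exact region for the sources of Corollary~\ref{cor:sources}, and only bounds for general sources.

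\section{Problem Statement}
\subsection{Notation}
We mostly follow the notation of \cite{kozlov2026}. All random variables (r.v.s) have finite alphabets, and logarithms are to base $2$. We write $[m]\doteq\{1,\dots,m\}$ and $[x]^+\doteq\max\{x,0\}$, and $2_*^{[m]}$ is the family of non-empty subsets of $[m]$. For $\bS=(S_1,\dots,S_m)$, we put $\bS_A\doteq(S_i)_{i\in A}$, and $\bS_{A,j}$ is the $j$-th letter of $\bS_A^k$. The $n$-fold product of a probability mass function (pmf) or a channel $p$ is $p^n$. TV stands for total variation, DPI for the data processing inequality, and w.h.p.\ for ``with probability tending to one''.

\subsection{Problem Statement}
The source $\bS^k$ is independent and identically distributed (i.i.d.) with pmf $p_{\bS}$. The encoder sees $\bS_E^k$ for a fixed $E\in2_*^{[m]}$. The memoryless channel $p_{YZ|X}$ delivers $Y^n$ to the legitimate receiver and $Z^n$ to the eavesdropper. The encoder and the receiver share a key $K$, which is uniform on a set $\mathcal K$ of size $\lfloor2^{kR_k}\rfloor$ and independent of the source. Modality $i$ has a distortion measure $d_i:\mathcal S_i\times\hat{\mathcal S}_i\to[0,\infty)$ and a perception measure $\phi_i(p_{S_i},\cdot)\ge0$, which is convex and continuous.

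\begin{definition}[Achievable Tuple \cite{kozlov2026}]\label{def:ach}
An $(n,k)$ code is a pair of stochastic maps $(\bS_E^k,K)\mapsto X^n$ and $(Y^n,K)\mapsto\hS^k$ with independent private randomness. A non-negative tuple $\tup$ with $r>0$ is achievable if, for each $\epsilon>0$ and all large $k$, some code with $n\le k(r+\epsilon)$ satisfies
\begin{align}
&\tfrac1k\textstyle\sum_{j}\EX d_i(S_{i,j},\hat S_{i,j})\le D_i+\epsilon,\label{eq:dist}\\
&\textstyle\max_{j}\phi_i(p_{S_i},p_{\hat S_{i,j}})\le P_i+\epsilon,\label{eq:perc}\\
&\tfrac1kH(\bS_A^k|Z^n)\ge\Delta_A-\epsilon\label{eq:eqv}
\end{align}
for all $i\in[m]$ and $A\in2_*^{[m]}$.
\end{definition}

\begin{definition}[Separation]\label{def:sep}
A tuple is achievable by separation if the codes in Definition~\ref{def:ach} can be composed of four stochastic maps
\begin{align*}
(\bS_E^k,K)&\mapsto M,&(M,K)&\mapsto X^n,\\
(Y^n,K)&\mapsto\hat M,&(\hat M,K)&\mapsto\hS^k,
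\end{align*}
where $M,\hat M\in\mathcal M$, $\Pr(\hat M\ne M)\le\epsilon$, and $\frac1k\log|\mathcal M|$ is bounded by a constant independent of $\epsilon$ and $k$.
\end{definition}

A test channel $p_{\hS|\bS_E}$ defines the joint pmf $p_{\bS}p_{\hS|\bS_E}$. The set $\mathcal P(\bD,\bP)$ consists of the test channels with $\EX d_i(S_i,\hat S_i)\le D_i$ and $\phi_i(p_{S_i},p_{\hat S_i})\le P_i$ for all $i$. We call a subset $A$ \emph{protected} if $\Delta_A>0$.

\subsection{Secrecy Functions of the Channel}
Let $C\doteq\max I(X;Y)$ and $C_s\doteq\max\,(I(V;Y)-I(V;Z))$, where $V\to X\to(Y,Z)$. The channel is \emph{more capable} if $I(X;Y)\ge I(X;Z)$ for all $p_X$. It is \emph{less noisy} if $I(V;Y)\ge I(V;Z)$ for all $p_{V,X}$, which is a stronger requirement.

\begin{definition}[Secrecy Functions]
Put
\[
\gamma(U,V)\doteq I(V;Y|U)-I(V;Z|U).
\]
For $\rho\le C$ and $h\ge0$, define
\begin{align}
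\Gamma_0(\rho)&\doteq\max\{\gamma(U,V):I(V;Y)\ge\rho\},\label{eq:G0}\\
\Gamma_\infty(\rho)&\doteq\max\{\gamma(U,V):I(X;Y)\ge\rho\},\label{eq:Ginf}\\
\Gamma(\rho,h)&\doteq\max\{\gamma(U,V):I(W;Y)\ge\rho,\nonumber\\
&\qquad\qquad I(W;Z|V)-I(W;Y|V)\le h\},\label{eq:G}
\end{align}
where the maxima are over $U\to V\to W\to X\to(Y,Z)$.
\end{definition}

The function $\Gamma_0$ describes the rate-equivocation region of \cite{ck1978}; see also \cite[(25)]{yu2017}. In $\Gamma_\infty$, the prefix $V\to X$ costs no rate. In $\Gamma$, only its part $V\to W$ is free, and $h$ limits this part.

\section{Main Results}
\subsection{Secrecy Functions of the Channel}
\begin{lemma}\label{lem:prop}
Every wiretap channel has the following properties.
\begin{enumerate}
\item[i)] The maxima in \eqref{eq:G0}-\eqref{eq:G} are attained with $|\mathcal U|\le a$, $|\mathcal V|\le a^3$, and $|\mathcal W|\le a^3$, where $a=|\mathcal X|+4$. The function $\Gamma$ is upper semicontinuous, non-increasing in $\rho$, and non-decreasing in $h$.
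\item[ii)] $\Gamma_0(\rho)\le\Gamma(\rho,h)\le\min\{\Gamma_0(\rho)+h,\Gamma_\infty(\rho)\}$. In particular, $\Gamma(\rho,0)=\Gamma_0(\rho)$. If $h\ge\log|\mathcal X|$, then $\Gamma(\rho,h)=\Gamma_\infty(\rho)$.
\item[iii)] $\Gamma_\infty(\rho)\le C_s$, and $\Gamma_0(\rho)\ge c_V\doteq[I(V;Y)-I(V;Z)]^+$ whenever $I(V;Y)\ge\rho$.
\item[iv)] If the rows of $p_{Y|X}$ are distinct and $I(V;Y)=C$, then $p_X$ achieves capacity and $X$ is a function of $V$.
\end{enumerate}
\end{lemma}
Subsection~\ref{sub:prop} contains the proof.

\subsection{Outer and Inner Bounds}
\begin{theorem}[Outer Bound]\label{th:outer}
For every achievable tuple $\tup$ there is $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$ with $I(\bS_E;\hS)\le rC$ such that, for all $A\in2_*^{[m]}$ and all channels $p_{G|\bS}$,
\begin{equation}
\Delta_A\le H(\bS_A)-\bigl[I(\bS_A;\hS)-R_k-r\Gamma(\rho_A,h_A)\bigr]^+.\label{eq:outer}
\end{equation}
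Here $G\to\bS\to\hS$, and
\[
\rho_A\doteq\tfrac1rI(\bS_A,G;\hS),\qquad h_A\doteq\tfrac1rI(G;\bS_E|\bS_A,\hS).
\]
\end{theorem}
The basic choice is $G=\bS_E$, which gives
\begin{equation}
\rho_A=\tfrac1rI(\bS_E;\hS),\qquad h_A=\tfrac1rH(\bS_E|\bS_A,\hS).\label{eq:basic}
\end{equation}

\begin{theorem}[Inner Bound]\label{th:inner}
A tuple $\tup$ is achievable by separation if and only if there is $p_{\hS|\bS_E}\in\mathcal P(\bD,\bP)$ such that, for all $A\in2_*^{[m]}$,
\begin{align}
&\rho\doteq\tfrac1rI(\bS_E;\hS)\le C,\label{eq:inner-rate}\\
&\Delta_A\le H(\bS_A)-\bigl[I(\bS_A;\hS)-R_k-r\Gamma_0(\rho)\bigr]^+.\label{eq:inner}
\end{align}
\end{theorem}
These theorems are proved in Subsections~\ref{sub:outer} and~\ref{sub:inner}.

\begin{remark}
The outer and inner bounds of \cite{kozlov2026} have $C_s$ in place of $\Gamma$, and $c_V$ with $I(V;Y)\ge\rho$ in place of $\Gamma_0$. By Lemma~\ref{lem:prop}~iii), our bounds imply both. By Lemma~\ref{lem:prop}~ii) and \eqref{eq:basic}, for a given test channel our two bounds on $\Delta_A$ differ by at most $H(\bS_E|\bS_A,\hS)$. This is the part of the observation that is neither protected nor delivered.
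\end{remark}

The next result shows that the channel term of Theorem~\ref{th:outer} is the right one on every channel.

\begin{theorem}[Tightness of $\Gamma$]\label{th:tight}
Fix a wiretap channel, $\rho\in[0,C]$, $h\ge0$, and $\eta>0$. There are an integer $r\ge1$, a source with $m=2$ and $E=\{1,2\}$, and distortion measures and levels $\bD$, with $\phi_i\equiv0$, for which the following hold.
\begin{enumerate}
\item[i)] Every test channel in $\mathcal P(\bD,\bP)$ satisfies $I(\bS_E;\hS)\ge r(\rho-\eta)$, $H(\bS_E|\hS)\le r(h+\eta)$, and $H(S_1|\hS)\le r\eta$.
\item[ii)] The tuple with $R_k=0$, $\Delta_{\{1\}}=r[\Gamma(\rho,h)-\eta]^+$, and all other $\Delta_A=0$ is achievable.
\end{enumerate}
\end{theorem}
The proof is in Subsection~\ref{sub:tight}. The source alphabets and $r$ depend on $\eta$.

\begin{remark}
Let $\tilde\Gamma$ be upper semicontinuous, non-increasing in $\rho$, and non-decreasing in $h$. Suppose that, on a given channel, Theorem~\ref{th:outer} holds for all sources with $\tilde\Gamma$ in place of $\Gamma$. Theorem~\ref{th:tight} and \eqref{eq:basic} give $\Gamma(\rho,h)\le\tilde\Gamma(\rho-\eta,h+\eta)+2\eta$ for all $\eta>0$. Hence $\tilde\Gamma\ge\Gamma$ on $[0,C]\times[0,\infty)$.
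\end{remark}

\subsection{Exact Region}
\begin{theorem}[Exact Region]\label{th:exact}
For a wiretap channel, the following are equivalent.
\begin{enumerate}
\item[i)] $\Gamma_0(\rho)=\Gamma_\infty(\rho)$ for all $\rho\in[0,C]$.
\item[ii)] For all sources, sets $E$, and distortion and perception measures, every achievable tuple is achievable by separation.
\end{enumerate}
In this case, a tuple is achievable if and only if \eqref{eq:inner-rate}-\eqref{eq:inner} hold for some test channel in $\mathcal P(\bD,\bP)$ and all $A\in2_*^{[m]}$.
\end{theorem}

\begin{corollary}[Channels]\label{cor:channels}
The conditions of Theorem~\ref{th:exact} hold in each of the following cases:
\begin{enumerate}
\item[a)] the channel is more capable;
\item[b)] $C_s=0$;
\item[c)] $Y$ is a function of $X$, and $p_{Z|X}$ is arbitrary;
\item[d)] $Z$ is a function of $X$, and $p_{Y|X}$ is arbitrary; here $\Gamma_0(\rho)=\max\{I(X;Y|Z):I(X;Y)\ge\rho\}$;
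\item[e)] the channel is a product of channels that satisfy these conditions.
\end{enumerate}
For $|\mathcal X|=2$, they hold if and only if a) or b) holds.
\end{corollary}

\begin{corollary}[Sources]\label{cor:sources}
Let the wiretap channel be arbitrary. Suppose that $H(\bS_E|\bS_A,\hS)=0$ or $H(\hS|\bS_E)=0$ for each test channel in $\mathcal P(\bD,\bP)$ and each protected $A$. Then the tuple is achievable if and only if it satisfies the condition of Theorem~\ref{th:inner}.
\end{corollary}

The first alternative holds if every modality in $E\setminus A$ has Hamming distortion with $D_i=0$. The modalities in $A$ and the unobserved ones may be lossy. The second holds if every $D_i$ is the least distortion of an estimate of $S_i$ from $\bS_E$, and the optimal estimates are unique. The case $m=1$ is the classical setting of \cite{ck1978,yamamoto1997}, and we claim no novelty for it.

\begin{remark}
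Both bounds of \cite{kozlov2026} can be loose on a channel covered by Theorem~\ref{th:exact}. Let $X=(X_1,X_2)\in[3]\times[4]$. The receiver sees $X_1$, and sees $X_2$ through an erasure channel with erasure probability $\frac12$. The eavesdropper sees $X_2$ and whether $X_1=3$. Then $C=\log3+1$, and only the uniform input attains it. Case d) gives $\Gamma_0(C)=\frac23$, whereas $C_s=1$. By Lemma~\ref{lem:prop}~iv), $I(V;Y)=C$ forces $I(V;Z)=H(Z)=\log3+\frac43$, so $c_V=0$. Thus, for a source that needs the full rate $rC$, the exact channel term is $\frac23$, and \cite{kozlov2026} places it between $0$ and $1$.
\end{remark}

\begin{proposition}[Cost of Separation]\label{prop:gap}
Let $q$ be a prime power, and let $S_1,S_2$ be independent, uniform on $\mathbb F_q$, and both observed. Take Hamming distortions, TV perception, $r=1$, and $R_k=D_1=P_1=P_2=0$. There are a wiretap channel and a level $D_2$ for which $\Delta_{\{1\}}=\log q$ is achievable (with the other $\Delta_A=0$), while separation requires $\Delta_{\{1\}}\le2$.
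\end{proposition}
The results of this subsection are proved in Subsections~\ref{sub:exact} and~\ref{sub:gap}.

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:prop}}\label{sub:prop}
We first read the maxima as suprema. The feasible sets are non-empty, as $U=V=W=X$ with a capacity-achieving input shows. Replacing $V$ by $(U,V)$ and $W$ by $(U,V,W)$ changes none of the quantities involved. We may therefore assume, here and later, that $U$ is a function of $V$ and that $V$ is a function of $W$.

Let $f(p)$ be the value of $I(X;Y)-I(X;Z)$ for the input pmf $p$, and let $F(U)\doteq\sum_up_U(u)f(p_{X|U=u})$. The chain rule gives
\begin{align}
\gamma(U,V)&=F(U)-F(V),\label{eq:F1}\\
I(W;Z|V)-I(W;Y|V)&=F(W)-F(V).\label{eq:F2}
\end{align}

For ii), the choice $W=V$ gives $\Gamma\ge\Gamma_0$. If $(U,V,W)$ is feasible in \eqref{eq:G}, then $(U,W)$ is feasible in \eqref{eq:G0}, and $\gamma(U,V)\le\gamma(U,W)+h$ by \eqref{eq:F1}-\eqref{eq:F2}. The DPI gives $\Gamma\le\Gamma_\infty$, and $W=X$ gives equality for $h\ge\log|\mathcal X|$. For iii), condition on $U=u$ to get the first bound, and take $U$ constant or $U=V$ to get the second. For iv), we have $C\ge I(X;Y)=I(V;Y)+I(X;Y|V)$. Hence $I(X;Y)=C$ and $I(X;Y|V)=0$, so all inputs with $p(x|v)>0$ have the same row.

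For i), the objective and the constraints in \eqref{eq:G} are determined by $(p_X,F(U),F(V),F(W),H(Y|W))$. This vector has $a-1$ free coordinates, and it is the mean of
\[
\bigl(p_{X|w},f(p_{X|u}),f(p_{X|v}),f(p_{X|w}),H(Y|W=w)\bigr).
\]
View the values of $U$, $V$, and $W$ as the three levels of a tree. Going from the leaves to the root, use Carath\'eodory's theorem to reweight the children of each node, so that at most $a$ remain and the conditional mean of the vector at that node is preserved. The conditional pmf of $X$ at each remaining node does not change, and at most $a^3$ leaves remain. The set of triples $(I(W;Y),F(W)-F(V),\gamma(U,V))$ is thus a continuous image of a compact set. It follows that the maximum in \eqref{eq:G} is attained. Taking a convergent subsequence of maximising triples gives upper semicontinuity. Monotonicity is immediate. By the proof of ii), a maximiser for $h=0$ gives the maximiser $(U,W)$ of \eqref{eq:G0}, and one for $h=\log|\mathcal X|$ gives the maximiser $(U,V)$ of \eqref{eq:Ginf}.

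\subsection{Proof of Theorem~\ref{th:outer}}\label{sub:outer}
We begin with the channel part of the converse.

\begin{lemma}\label{lem:single}
Let $(K,T,G)\to X^n\to(Y^n,Z^n)$ and $h\ge0$. If
\begin{align}
&I(T,G;Y^n|K)\ge n\rho,\label{eq:hyp1}\\
&I(G;Z^n|K,T)-I(G;Y^n|K,T)\le nh,\label{eq:hyp2}
\end{align}
then $\rho\le C$ and $I(T;Y^n|K)-I(T;Z^n|K)\le n\Gamma(\rho,h)$.
\end{lemma}
\begin{IEEEproof}
Let $U_t\doteq(K,Y^{t-1},Z_{t+1}^n)$. Summing the differences $I(T;Y^t,Z_{t+1}^n|K)-I(T;Y^{t-1},Z_t^n|K)$ over $t\in[n]$ gives the identity of Csisz\'ar and K\"orner \cite{ck1978},
\begin{align}
&I(T;Y^n|K)-I(T;Z^n|K)\nonumber\\
&\quad=\textstyle\sum_t\bigl(I(T;Y_t|U_t)-I(T;Z_t|U_t)\bigr).\label{eq:sum}
\end{align}
Let $\tau$ be uniform on $[n]$ and independent of the other r.v.s. Put $U=(\tau,U_\tau)$, $V=(U,T)$, $W=(V,G)$, and $(X,Y,Z)=(X_\tau,Y_\tau,Z_\tau)$. The channel is memoryless, so $U\to V\to W\to X\to(Y,Z)$. The right side of \eqref{eq:sum} equals $n\gamma(U,V)$. The same identity, with $(K,T)$ in place of $K$ and $G$ in place of $T$, shows that the left side of \eqref{eq:hyp2} equals $n(I(W;Z|V)-I(W;Y|V))$. Finally,
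\[
n\rho\le\textstyle\sum_tI(K,T,G,Y^{t-1};Y_t)\le nI(W;Y)\le nC.
\]
Hence $(U,V,W)$ is feasible in \eqref{eq:G}.
\end{IEEEproof}

Take a sequence of codes from Definition~\ref{def:ach} with $\epsilon\to0$ and $k\to\infty$. We may append channel uses with a fixed input, so we assume $n/k\to r$. Let $J$ be uniform on $[k]$ and independent of the other r.v.s. The source is i.i.d.\ and $\bS^k\to\bS_E^k\to\hS^k$, so $(\bS_J,\hS_J)$ has pmf $p_{\bS}p_{\hS_J|\bS_{E,J}}$. By \eqref{eq:dist}-\eqref{eq:perc} and the convexity of $\phi_i$, this test channel lies in $\mathcal P(\bD+\epsilon,\bP+\epsilon)$. Pass to a subsequence along which it converges. By continuity, the limit $p_{\hS|\bS_E}$ lies in $\mathcal P(\bD,\bP)$. It does not depend on $A$ or $G$.

Fix $A$ and $p_{G|\bS}$. Generate $G^k$ from $\bS^k$ through $p^k_{G|\bS}$ with fresh randomness. (Adding an artificial variable to the source is a device that goes back to Ozarow \cite{ozarow1980}.) For any subtuples $B,\tilde B$ of $(\bS,G)$, the chain rule and the removal of conditioning give
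\begin{equation}
H(B^k|\tilde B^k,\hS^k)\le kH(B_J|\tilde B_J,\hS_J).\label{eq:letter}
\end{equation}
Put $T=\bS_A^k$. The equivocation satisfies
\begin{align}
k(\Delta_A-\epsilon)&\st{a}{\le}H(T|Z^n,K)+kR_k\nonumber\\
&\st{b}{\le}kH(\bS_{A,J}|\hS_J)+kR_k\nonumber\\
&\quad+I(T;Y^n|K)-I(T;Z^n|K),\label{eq:conv}
\end{align}
where (a) uses \eqref{eq:eqv} and $H(K)\le kR_k$, and (b) uses $H(T|Y^n,K)\le H(T|\hS^k)$ and \eqref{eq:letter}.

We now check the hypotheses of Lemma~\ref{lem:single} for $(K,T,G^k)$. The key is independent of $(\bS^k,G^k)$, so the DPI and \eqref{eq:letter} give
\begin{align}
I(T,G^k;Y^n|K)&\ge kI(\bS_{A,J},G_J;\hS_J),\label{eq:c1}\\
I(G^k;Y^n|K,T)&\ge kI(G_J;\hS_J|\bS_{A,J}).\label{eq:c2}
\end{align}
The chain $(T,G^k)\to(\bS_E^k,K)\to Z^n$ gives
\begin{equation}
I(G^k;Z^n|K,T)\le kI(G_J;\bS_{E,J}|\bS_{A,J}).\label{eq:c3}
\end{equation}
Since $(\bS_{A,J},G_J)\to\bS_{E,J}\to\hS_J$, the right side of \eqref{eq:c3} minus that of \eqref{eq:c2} equals $kI(G_J;\bS_{E,J}|\bS_{A,J},\hS_J)$. Thus \eqref{eq:hyp1}-\eqref{eq:hyp2} hold with parameters that tend to $(\rho_A,h_A)$. Lemma~\ref{lem:single}, \eqref{eq:conv}, and upper semicontinuity yield $\rho_A\le C$ and
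\begin{equation}
\Delta_A\le H(\bS_A|\hS)+R_k+r\Gamma(\rho_A,h_A).\label{eq:conv-final}
\end{equation}
Together with $\Delta_A\le H(\bS_A)$, this is \eqref{eq:outer}. For $G=\bS_E$, the bound $\rho_A\le C$ reads $I(\bS_E;\hS)\le rC$.

\subsection{Proof of Theorem~\ref{th:inner}}\label{sub:inner}
\subsubsection{Converse}
Choose the codes from Definition~\ref{def:sep}, and the limiting test channel as in Subsection~\ref{sub:outer}. By Fano's inequality, $H(M|Y^n,K)$ and $H(\hat M|M)$ are $o(k)$. With $T=\bS_A^k$, we have
\begin{align*}
I(T,M;Y^n|K)&\ge H(M|K)-o(k)\ge H(\hat M|K)-o(k)\\
&\st{a}{\ge}kI(\bS_{E,J};\hS_J)-o(k),
\end{align*}
where (a) uses $H(\hat M|K)\ge I(\bS_E^k;\hat M,K)\ge I(\bS_E^k;\hS^k)$ and \eqref{eq:letter}. Also,
\[
I(M;Z^n|K,T)-I(M;Y^n|K,T)\le H(M|Y^n,K)=o(k).
\]
Lemma~\ref{lem:single} therefore applies to $(K,T,M)$ with parameters that tend to $(\rho,0)$. As in \eqref{eq:conv-final}, this gives \eqref{eq:inner-rate}-\eqref{eq:inner}.

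\subsubsection{Achievability}
We combine the superposition code of \cite{ck1978} with the likelihood encoder \cite{song2016} on a key-indexed codebook, as used in \cite{schieler2014,kozlov2026}. The equivocation analysis rests on the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:cover}
Given a r.v.\ $\Omega$, let an index $L\in[N]$ and codewords $B(1),\dots,B(N)$ be independent, each codeword having pmf $p_{B|\Omega}$. Let $O$ be generated from $B(L)$ through $p_{O|B}$, and put $\imath\doteq\log\frac{p_{O|B}(O|B(L))}{p_{O|\Omega}(O|\Omega)}$. Then
\begin{align*}
&H(O|\Omega,B(1),\dots,B(N))\\
&\quad\ge H(O|B(L))+\EX\min\Bigl\{\log\frac1{p(L|\Omega)},\imath\Bigr\}-1.
\end{align*}
\end{lemma}

Fix a test channel satisfying \eqref{eq:inner-rate}-\eqref{eq:inner}. If $\rho=0$, the encoder sends a constant and the decoder draws $\hS^k$ from $p_{\hS}^k$, which meets all constraints. Let $\rho>0$, so that $C>0$. Choose $(U,V)$ attaining $\gamma\doteq\Gamma_0(\rho)\ge0$. Fix $\epsilon\in(0,1)$, $r'=r+\epsilon/2$, and $n=\lceil r'k\rceil$. Choose $\delta>0$ such that
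\begin{equation}
r'(I(V;Y)-2\delta)>I(\bS_E;\hS),\qquad3r'\delta<\epsilon.\label{eq:delta}
\end{equation}
Until the last step, all probabilities include the random choice of the codebooks.

\emph{Channel code.} Let $N_0=\lceil2^{nR_0}\rceil$ and $N_1=\lceil2^{nR_1}\rceil$, where
\begin{equation}
R_0=[I(U;Y)-\delta]^+,\qquad R_1=[I(V;Y|U)-\delta]^+.\label{eq:rates}
\end{equation}
Draw $u^n(l_0)$, $l_0\in[N_0]$, independently from $p_U^n$. For each $l=(l_0,l_1)$ with $l_1\in[N_1]$, draw $v^n(l)$ independently from $p_{V|U}^n(\cdot|u^n(l_0))$. Call this codebook $\cC_c$. To send $l$, pass $v^n(l)$ through $p_{X|V}^n$. The receiver decodes $l_0$ and then $l_1$ by joint typicality, skipping a layer of rate zero. A layer of positive rate has rate below $I(U;Y)$ or $I(V;Y|U)$, respectively. Hence, for a uniform index $L=(L_0,L_1)$, the packing lemma \cite[Lemma~3.1]{elgamal2011} gives
\begin{equation}
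\Pr(\hat L\ne L)\to0.\label{eq:err}
\end{equation}
For the same uniform index, w.h.p.,
\begin{align}
p(L|Z^n,\cC_c)&\le p(L_1|L_0,Z^n,\cC_c)
=\frac{p^n_{Z|V}(Z^n|v^n(L))}{N_1\,p(Z^n|L_0,\cC_c)}\nonumber\\
&\st{a}{\le}\frac{2^{n\delta}\,p^n_{Z|V}(Z^n|v^n(L))}{N_1\,p^n_{Z|U}(Z^n|u^n(L_0))}
\st{b}{\le}2^{-n(\gamma-3\delta)}.\label{eq:post}
\end{align}
Here (a) holds because, given $(L_0,\cC_c)$, the sequences with $p(z^n|L_0,\cC_c)<2^{-n\delta}p^n_{Z|U}(z^n|u^n(L_0))$ have total probability at most $2^{-n\delta}$. Step (b) uses \eqref{eq:rates} and the law of large numbers, since $(u^n(L_0),v^n(L),Z^n)$ is i.i.d.\ with pmf $p_{U,V,Z}$.

\emph{Source code.} Independently of $\cC_c$, draw the words $\hat{\mathbf s}^k(\kappa,l)$ independently from $p^k_{\hS}$, for all $\kappa\in\mathcal K$ and all $l$. Let $\cC$ denote the pair of codebooks. Given $\mathbf s_E^k$ and $K=\kappa$, the encoder selects $l$ with probability proportional to $p^k_{\bS_E|\hS}(\mathbf s_E^k|\hat{\mathbf s}^k(\kappa,l))$, or uniformly if all these numbers vanish. It sends $l$ with the channel code, and the decoder outputs $\hat{\mathbf s}^k(K,\hat L)$. Let $\mathsf P$ be the resulting law.

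Let $\mathsf Q$ be the law under which $(K,L)$ is uniform and independent of $\cC$, and $\bS^k$ is generated from $\hat{\mathbf s}^k(K,L)$ through $p^k_{\bS|\hS}$. Transmission and decoding are unchanged. The encoder above is the posterior of $L$ given $(\bS_E^k,K,\cC)$ under $\mathsf Q$, and $p_{\bS|\hS}=p_{\bS_E|\hS}\,p_{\bS_{[m]\setminus E}|\bS_E}$. Thus $\mathsf P$ and $\mathsf Q$ have the same marginal on $(K,\cC)$ and the same conditional law given $(\bS_E^k,K,\cC)$. It follows that
\begin{equation}
\|\mathsf P-\mathsf Q\|_{\mathrm{TV}}=\EX\bigl\|p^k_{\bS_E}-\mathsf Q_{\bS_E^k|K,\cC}\bigr\|_{\mathrm{TV}}\to0.\label{eq:tv}
\end{equation}
The limit is the soft covering lemma \cite[Lemma~1]{song2016}: the expected TV distance vanishes for an i.i.d.\ codebook of rate above $I(\bS_E;\hS)$. By \eqref{eq:delta}-\eqref{eq:rates}, the sub-codebook of each key value has such a rate.

\emph{Distortion and perception.} Under $\mathsf Q$, the pair $(\bS^k,\hat{\mathbf s}^k(K,L))$ has pmf $p^k_{\bS,\hS}$. By \eqref{eq:err} and \eqref{eq:tv}, $\mathsf P(\hat L\ne L)\to0$, and the pmf of $(\bS_j,\hS_j)$ under $\mathsf P$ tends to $p_{\bS,\hS}$ uniformly in $j$. Since $d_i$ is bounded and $\phi_i$ is continuous, \eqref{eq:dist}-\eqref{eq:perc} hold with $o(1)$ in place of $\epsilon$.

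\emph{Equivocation.} Under $\mathsf Q$, the source codebook is independent of $(K,L,Z^n,\cC_c)$. Apply Lemma~\ref{lem:cover} to this codebook, with index $(K,L)$, $\Omega=(Z^n,\cC_c)$, and $O=\bS_A^k$. The first term of the bound is $kH(\bS_A|\hS)$. The r.v.\ $\imath$ is a sum of $k$ bounded i.i.d.\ terms, so $\EX|\imath/k-I(\bS_A;\hS)|\to0$. The key is independent of $(L,\Omega)$, so \eqref{eq:post} gives, w.h.p.,
\[
\tfrac1k\log\tfrac1{p(K,L|\Omega)}\ge R_k+r\gamma-3r'\delta-o(1).
\]
The left side is always non-negative. Therefore
\begin{align*}
\tfrac1kH_{\mathsf Q}(\bS_A^k|Z^n,\cC)&\ge H(\bS_A|\hS)-3r'\delta-o(1)\\
&\quad+\min\{I(\bS_A;\hS),R_k+r\gamma\}\\
&\ge\Delta_A-3r'\delta-o(1),
\end{align*}
where the last step is \eqref{eq:inner}. By \eqref{eq:tv} and the continuity bound \eqref{eq:cont} of the Appendix, the same holds under $\mathsf P$.

\emph{Removal of the shared codebook.} We use Ahlswede's elimination technique \cite{ahlswede1978}. For each realisation of $\cC$, list the $k$ pmfs of $(\bS_j,\hS_j)$, the $2^m-1$ equivocations, and the error probability, all under $\mathsf P$. This list has $O(k)$ entries. By Carath\'eodory's theorem, some random codebook $\Theta$ with $O(k)$ possible values gives the same expected list.

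The encoder draws $\Theta$ privately and sends it in $\lceil\sqrt k\rceil$ additional channel uses. Since $C>0$, this can be done with vanishing maximal error probability. The pmfs of $(\bS_j,\hS_j)$ then change by $o(1)$, uniformly in $j$. Given $\Theta$, the additional outputs are independent of $(\bS^k,Z^n)$, so each equivocation is at least $H(\bS_A^k|Z^n,\Theta)=H_{\mathsf P}(\bS_A^k|Z^n,\cC)$. For large $k$, the code has at most $k(r+\epsilon)$ channel uses and satisfies \eqref{eq:dist}-\eqref{eq:eqv}. It has the form of Definition~\ref{def:sep} with $M=(\Theta,L)$ and $\frac1k\log|\mathcal M|\le(r+1)C+1$.

\subsection{Proof of Theorem~\ref{th:tight}}\label{sub:tight}
We replace the prefix $V\to W$ by a third code layer, an idea used in \cite{chia2012,watanabe2015}. We then declare the indices of the code to be the source, and let the receiver output what it sees.

Let $(U,V,W)$ attain $\gamma\doteq\Gamma(\rho,h)$, and let $\delta=\eta/4$. Put
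\[
R_2=\max\{I(W;Y|V),I(W;Z|V)\}
\]
and $h'=R_2-I(W;Y|V)$, so that $0\le h'\le h$. Generate $\cC_c$ with the rates \eqref{eq:rates}. For each $l$, draw $\lceil2^{nR_2}\rceil$ words $w^n(l,l_2)$ independently from $p^n_{W|V}(\cdot|v^n(l))$. Now let $\cC$ denote all three layers. For a uniform index $(L,L_2)$, generate $X^n$ from $w^n(L,L_2)$ through $p^n_{X|W}$.

After averaging over the third layer, $(\cC_c,L,Y^n)$ has the same law as for the channel code of Subsection~\ref{sub:inner}. By \eqref{eq:err} and Fano's inequality, $H(L|Y^n,\cC)=o(n)$.

Apply Lemma~\ref{lem:cover} with $\Omega=(L,\cC_c)$, index $L_2$, codewords $w^n(L,\cdot)$, and $O=Y^n$ or $O=Z^n$. Given $\Omega$, the other words of the third layer are independent of these codewords and of $O$. In the two cases, $\imath/n$ tends in mean to $I(W;Y|V)$ and to $I(W;Z|V)$, both of which are at most $R_2$. Hence
\begin{align*}
H(Y^n|L,\cC)&\ge nH(Y|V)-o(n),\\
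H(Z^n|L,\cC)&\ge nH(Z|V)-o(n).
\end{align*}
We also have $H(Y^n|L,L_2,\cC)=nH(Y|W)$ and $H(Z^n|L_0,\cC)\le nH(Z|U)$. Consequently,
\begin{align*}
I(L_2;Y^n|L,\cC)&\ge nI(W;Y|V)-o(n),\\
I(L_1;Z^n|L_0,\cC)&\le nI(V;Z|U)+o(n).
\end{align*}
Since $H(L|Z^n,\cC)\ge H(L_1|L_0,Z^n,\cC)$, we can fix $n$ such that
\begin{align*}
H(L|Y^n,\cC)&<n\delta,\\
H(L,L_2|Y^n,\cC)&<n(h'+\delta),\\
H(L|Z^n,\cC)&>n(\gamma-2\delta).
\end{align*}
By the law of large numbers, for all large $b$ there are $b$ fixed codebooks whose average entropies satisfy these three inequalities. Fix such a $b$ with $r\doteq bn\ge1/\delta$, and use the codebooks one after another with independent uniform indices. Let $S_1$ collect the $b$ indices $L$, and let $S_2$ collect the $b$ pairs $(L,L_2)$. This defines a source letter $(S_1,S_2)$ and a stochastic map from it to $X^r$, with
\begin{align}
H(S_1|Y^r)&\le r\delta,\qquad H(S_2|Y^r)\le r(h'+\delta),\label{eq:t1}\\
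H(S_1|Z^r)&\ge r(\gamma-2\delta),\label{eq:t2}\\
H(S_2)&\ge r(R_0+R_1+R_2)\ge r(\rho+h'-2\delta).\label{eq:t3}
\end{align}

For $i=1,2$, let $\hat{\mathcal S}_i=\mathcal Y^r$, $D_i=H(S_i|Y^r)+1$, and
\[
d_i(s,y^r)=-\log\Bigl(\tfrac12p_{S_i|Y^r}(s|y^r)+\tfrac1{2|\mathcal S_i|}\Bigr),
\]
where the posterior is uniform if $y^r$ has probability zero. Encode each source letter by the map above, and output $\hat S_1=\hat S_2=Y^r$. Then $\EX d_i\le D_i$, and \eqref{eq:t2} proves ii).

For each $y^r$, the function $2^{-d_i(\cdot,y^r)}$ is a pmf. By Gibbs' inequality, every test channel in $\mathcal P(\bD,\bP)$ has
\[
H(S_i|\hS)\le H(S_i|\hat S_i)\le\EX d_i(S_i,\hat S_i)\le D_i.
\]
Since $1\le r\delta$ and $S_1$ is a function of $S_2$, \eqref{eq:t1} gives $H(S_1|\hS)\le2r\delta$ and $H(\bS_E|\hS)\le r(h'+2\delta)$. With \eqref{eq:t3}, we get $I(\bS_E;\hS)\ge r(\rho-4\delta)$. This proves i).

\subsection{Proofs of Theorem~\ref{th:exact} and Its Corollaries}\label{sub:exact}
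\subsubsection{Theorem~\ref{th:exact}}
If i) holds, then $\Gamma(\rho,h)=\Gamma_0(\rho)$ for all $h$ by Lemma~\ref{lem:prop}~ii). Theorem~\ref{th:outer} with \eqref{eq:basic} then gives the condition of Theorem~\ref{th:inner}. This proves ii) and the description of the region.

Suppose instead that $\Gamma_0(\rho)<\Gamma_\infty(\rho)$ for some $\rho\in[0,C]$. By upper semicontinuity, there is $\eta>0$ with
\[
\Gamma_0(\rho-\eta)+\eta<\Gamma_\infty(\rho)-\eta.
\]
Take the source of Theorem~\ref{th:tight} with $h=\log|\mathcal X|$. The value $\Delta_{\{1\}}=r(\Gamma_\infty(\rho)-\eta)$ is achievable with $R_k=0$. By Theorem~\ref{th:inner} and Theorem~\ref{th:tight}~i), separation requires $\Delta_{\{1\}}\le r(\eta+\Gamma_0(\rho-\eta))$. Hence ii) fails.

\subsubsection{Corollary~\ref{cor:channels}}
Let $(U,V)$ attain $\Gamma_\infty(\rho)$. In each case, we find a pair that is feasible in \eqref{eq:G0} and has at least the same value.

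In case a), $F(V)\ge0=F(X)$, so $(U,X)$ is such a pair by \eqref{eq:F1}; this step is from \cite{ozel2013}. In case b), both functions vanish by Lemma~\ref{lem:prop}~iii). In case c), take $V'=(V,Y)$. Since $Y$ is a function of $X$, the chain $U\to V'\to X\to(Y,Z)$ holds and $I(V';Y)=I(X;Y)$. Moreover,
\[
\gamma(U,V')-\gamma(U,V)=H(Y|V)-I(Y;Z|V)\ge0.
\]
In case d), $(Z,X)$ is a feasible pair, and
\[
\gamma(U,V)\le I(V;Y|Z,U)\le I(X;Y|Z)=\gamma(Z,X).
\]
This also gives the stated formula.

In case e), it is enough to treat two factors. Apply \eqref{eq:sum}, which uses only the chain rule, with $n=2$, $K=U$, and $T=V$. For each factor $t$, we have $U_t\to(U_t,V)\to X_t\to(Y_t,Z_t)$. Writing $\rho_t=I(X_t;Y_t)$, and marking the functions of factor $t$ by a superscript, we get
\[
\gamma(U,V)\le\textstyle\sum_t\Gamma^{(t)}_\infty(\rho_t)=\sum_t\Gamma^{(t)}_0(\rho_t).
\]
Since $\rho_1+\rho_2\ge I(X;Y)\ge\rho$, independent maximisers for the two factors give the required pair.

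Finally, let $|\mathcal X|=2$, and suppose that neither a) nor b) holds. Then $C>0$, the two rows of $p_{Y|X}$ differ, and the capacity-achieving input $p^*$ is unique and has full support. By Lemma~\ref{lem:prop}~iv) and \eqref{eq:F1}, $\Gamma_0(C)=F(U)$ for some $U$ with $p_X=p^*$. We show that $\Gamma_\infty(C)>\Gamma_0(C)$.

If $\Gamma_0(C)>0$, then $f(p_{X|U=u})>0$ for some $u$ of positive probability. This pmf has full support, because $f$ vanishes on point masses. As a) fails, $f(\tilde p)<0$ for some $\tilde p$. Write $p_{X|U=u}$ as a mixture of $\tilde p$, with positive weight, and point masses. Split the other conditional pmfs into point masses, and let $V$ record $U$ and the component. Then $F(V)<0$, so $\Gamma_\infty(C)\ge F(U)-F(V)>\Gamma_0(C)$.

If $\Gamma_0(C)=0$, let $p_{\tilde V,\tilde X}$ attain $C_s>0$, and write $p^*=\theta p_{\tilde X}+(1-\theta)p'$ with $\theta>0$ and a pmf $p'$. Let $U'$ indicate the component. Put $V=(U',\tilde V)$ on the first component and $V=U'$ on the second. Then $\Gamma_\infty(C)\ge\gamma(U',V)=\theta C_s>0$.

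\subsubsection{Corollary~\ref{cor:sources}}
Sufficiency is Theorem~\ref{th:inner}. For necessity, take the test channel given by Theorem~\ref{th:outer}. Inequality \eqref{eq:inner} is trivial if $\Delta_A=0$, so let $A$ be protected. If $H(\bS_E|\bS_A,\hS)=0$, choose $G=\bS_E$. Otherwise $\hS=g(\bS_E)$ for a function $g$, and we choose $G=g(\bS_E)$. In both cases, $\rho_A=I(\bS_E;\hS)/r$ and $h_A=0$, so \eqref{eq:outer} becomes \eqref{eq:inner}.

\subsection{Proof of Proposition~\ref{prop:gap}}\label{sub:gap}
Let $N\in\mathbb F_q$ be zero with probability $1-\alpha$, and otherwise uniform on the non-zero elements. Choose $\alpha\in(0,1-\frac1q)$ so close to $1-\frac1q$ that $H(N)\ge\log q-1$, and put $D_2=\alpha$. The channel has input $X=(X_1,X_2)\in\mathbb F_q^2$ and outputs
\[
Y=(X_1,\,X_2+N),\qquad Z=(\Lambda,\,X_2+\Lambda X_1),
\]
where $\Lambda$ is uniform on $\mathbb F_q$, and $X$, $N$, and $\Lambda$ are independent. The rows of $p_{Y|X}$ are distinct, and $C=2\log q-H(N)$.

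The uncoded scheme $X=\bS$, $\hS=Y$ meets the distortion constraints, and both reconstructions are uniform. Since $S_2$ is uniform and independent of $(S_1,\Lambda)$, the output $Z$ is independent of $S_1$. Thus $\Delta_{\{1\}}=\log q$ is achievable.

Every test channel in $\mathcal P(\bD,\bP)$ has $H(S_1|\hS)=0$ and, by Fano's inequality, $H(S_2|\hS)\le H(N)$. Hence $I(\bS;\hS)\ge C$. By Theorem~\ref{th:inner}, Lemma~\ref{lem:prop}~iv), and \eqref{eq:F1}, separation requires
\[
\Delta_{\{1\}}\le\Gamma_0(C)\le\textstyle\max_pf(p).
\]
For every input pmf, $I(X;Y)=H(Y)-H(N)\le H(X_1)+1$. Put $\pi(x,\lambda)\doteq\Pr(X_2+\lambda X_1=x_2+\lambda x_1)$. Two inputs with different first coordinates give the same output for exactly one $\lambda$, so $\EX\pi(x,\Lambda)\le p_{X_1}(x_1)+\frac1q$. Therefore
\begin{align*}
I(X;Z)&=-\EX\log\pi(X,\Lambda)\\
&\st{a}{\ge}H(X_1)-\EX\log\Bigl(1+\frac1{q\,p_{X_1}(X_1)}\Bigr)\st{b}{\ge}H(X_1)-1,
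\end{align*}
where (a) is Jensen's inequality over $\Lambda$, and (b) is Jensen's inequality over $X_1$ with $\EX[1/p_{X_1}(X_1)]\le q$. Thus $f\le2$, which proves the claim.

\appendices
\section{}
\subsection{Proof of Lemma~\ref{lem:cover}}
Given $(\Omega,L,B(L),O)$, each codeword $B(l)$ with $l\ne L$ still has pmf $p_{B|\Omega}$. Hence the conditional mean of $p_{O|B}(O|B(l))$ is $p_{O|\Omega}(O|\Omega)$. We have
\begin{align*}
&H(O|\Omega,B(1),\dots,B(N))\\
&\quad=-\EX\log\textstyle\sum_lp(l|\Omega)\,p_{O|B}(O|B(l))\\
&\quad\st{a}{\ge}-\EX\log\bigl(p(L|\Omega)\,p_{O|B}(O|B(L))+p_{O|\Omega}(O|\Omega)\bigr)\\
&\quad=H(O|B(L))-\EX\log\bigl(p(L|\Omega)+2^{-\imath}\bigr),
\end{align*}
where (a) is Jensen's inequality over the other codewords, together with $\sum_{l\ne L}p(l|\Omega)\le1$. The bound $x+y\le2\max\{x,y\}$ completes the proof.

\subsection{Continuity of the Equivocation}
We recall a standard coupling bound. If the pmfs of $(O,\Omega)$ and $(O',\Omega')$ are at TV distance $\theta$, then
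\begin{equation}
|H(O|\Omega)-H(O'|\Omega')|\le1+\theta\log|\mathcal O|,\label{eq:cont}
\end{equation}
whatever the alphabet of $\Omega$. Indeed, couple the two pairs so that the indicator $\xi$ of their being different has mean $\theta$. The pairs agree when $\xi=0$, so
\begin{align*}
H(O|\Omega)&\le1+H(O|\Omega,\xi)\\
&\le1+\theta\log|\mathcal O|+(1-\theta)H(O'|\Omega',\xi=0)\\
&\le1+\theta\log|\mathcal O|+H(O'|\Omega').
\end{align*}
Exchanging the two pairs gives \eqref{eq:cont}.

\end{document}
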